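# Fast Cluster Assignment by Symmetry: Sparsity Thresholds and the Orders of Vertex-Transitive Expanders

Claude

*Autonomous unpublished manuscript*

**Summary.** Sharf and Zelazo assign clusters in a homogeneous multi-agent network by building an oriented graph whose automorphism group has orbits of prescribed sizes. For sizes $a_1r,\dots,a_kr$ with fixed $a_i$, their graphs have $O(r)$ edges, but their algebraic connectivity tends to zero. We count the scales $r\le x$ for which some graph with these orbit sizes has algebraic connectivity at least a fixed positive constant. With a budget of $c\log\log x/\log\log\log x$ edges per member of the smallest cluster, the count is $x^{1/3+o(1)}$ for $0<c\le1$, $x^{1/2+o(1)}$ for $1<c\le2$, and $x^{1-o(1)}$ for $c>2$. Any budget $o(\log x/\log\log x)$ serves only $o(x)$ scales, while $(2+\varepsilon)\log x/\log\log x$ serves all large scales. In particular, at most $x^{1/3+o(1)}$ integers up to $x$ are orders of vertex-transitive graphs with bounded degree and spectral gap bounded away from zero. The impossibility results use the classification of finite simple groups.

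## 1 Introduction

A group of agents is often required to split into clusters, each agreeing on a value of its own. When all agents and all controllers are identical, the interaction graph must encode this behavior, and symmetry is a natural way to do so. Sharf and Zelazo [1] showed that, under passivity assumptions, agents exchanged by a graph automorphism have equal steady-state outputs. Klickstein and Sorrentino [2] generate graphs with prescribed symmetries, and Schaub et al. [3] study clustering through the more general equitable partitions.

In [4], Sharf and Zelazo ask how few edges a connected oriented graph can have if its orbit sizes are prescribed. For clusters in fixed proportions, their construction uses a linear number of edges, whatever the number of agents. They do not consider the speed of convergence, which for integrator agents is the algebraic connectivity. This quantity is $O(n^{-2})$ for their sparse graphs on $n$ nodes (Remark 1). Since bounded-degree expanders exist for every large number of nodes [5], one might expect that a constant factor more edges would give a constant rate.

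We show that this fails for nearly all cluster sizes, and we determine how many edges are needed. Fix the number of clusters, their proportions and a target algebraic connectivity. Let $r$ be the greatest common divisor of the cluster sizes, and put $\ell(x)=\log x/\log\log x$. Theorems 1–3 give the following, where $c$ is a constant.

| Edges per member of the smallest cluster | Number of achievable $r\le x$ |
|---|---|
| from a large constant up to $\ell(\log x)$ | $x^{1/3+o(1)}$ |
| $c\,\ell(\log x)$ with $1<c\le2$ | $x^{1/2+o(1)}$ |
| $c\,\ell(\log x)$ with $c>2$ | $x^{1-o(1)}$ |
| $o(\ell(x))$ | $o(x)$ |
| $c\,\ell(x)$ with $c>2$ | $x-O(1)$ |

For one cluster, the first row says that the orders of bounded-degree vertex-transitive expanders are about as rare as perfect cubes (Corollary 2). The obstruction comes from symmetry alone: without it, a linear number of edges gives the same clusters at the target rate for every large $r$ (Corollary 3).

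The closest earlier results bound the expansion of a given group. Lubotzky and Weiss [6] showed that large abelian quotients of small-index subgroups obstruct expansion. Friedman, Murty and Tillich [7] found the sharp exponent for abelian Cayley graphs, and Sabatini [8, 9] extended the obstruction to Schreier graphs. In the other direction, logarithmically many generators suffice in every group by Alon and Roichman [10], and semidirect products can need far fewer [11, 12]. Here only the orbit sizes are given, so we must exclude all groups and all stabilizers at once.

Our counting question is modelled on the work of Larsen [13], who counted the orders of the finite quotients of a finitely generated group and found the exponent $1/3$ for Hurwitz groups. Conder, Verret and Young [14] proved that the orders of several families of symmetric graphs have density zero. In those works, sparsity comes from relations in the group. In ours, the only constraint is spectral. To our knowledge, neither the cube bound for expanders nor the two thresholds at the scale $\ell(\log x)$ were known.

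Section 2 describes the model and the group-theoretic tools. Section 3 proves the lower bounds and gives the matching constructions. Section 4 contains an example, and Section 5 concludes.

**Notations.** A graph $\mathcal G=(\mathbb V,\mathbb E)$ is directed, without loops or repeated edges. It is *oriented* if it has no pair of opposite edges. Neighbors, degrees, distances and connectivity ignore directions, while automorphisms preserve them. For a group $G$, we write $G'$ for the derived subgroup and $G_v$ for the stabilizer of $v$. The letter $p$ denotes a prime, and $p^j\,\|\,m$ means that $p^j$ is the exact power of $p$ dividing $m$. An integer is *squarefull* (*cubefull*) if each of its prime factors has exponent at least two (three). Given a threshold $z$, we write $m^\flat$ for the largest divisor of $m$ with no prime factor $\le z$. Logarithms are natural.

## 2 Symmetries and Convergence Rates

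### 2.1 Diffusively Coupled Integrators

Let $\mathcal G$ be connected, with $n\ge2$ nodes. Its incidence matrix $\mathcal E$ has, in the column of an edge $u\to v$, the entry $+1$ at $u$ and $-1$ at $v$. Take integrator agents and the identical edge controllers $\mu_e=\zeta_e-1$, where $\zeta=\mathcal E^T\mathbf y$ is the vector of relative outputs. This is a special case of the model in [4], with closed loop

$$\dot{\mathbf y}=-\mathcal E(\mathcal E^T\mathbf y-\mathbf 1).\tag{1}$$

The steady state is unique up to an additive constant. The worst-case exponential rate of convergence to it is the *algebraic connectivity*

$$\lambda(\mathcal G)=\min\Big\{\|f\|^{-2}\sum_{u\to v}|f(u)-f(v)|^2\ :\ 0\ne f:\mathbb V\to\mathbb C,\ \sum_vf(v)=0\Big\}.\tag{2}$$

All our results concern this quantity, with unit edge weights and no normalization by the degree.

**Definition 1** ([4]). An oriented graph has *type* OS$(r_1,\dots,r_k)$ if it is connected and the orbits $V_1,\dots,V_k$ of its automorphism group have sizes $r_1,\dots,r_k$.

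### 2.2 Finite Groups and Their Orders

Besides the Schur–Zassenhaus theorem, we use three published facts.

**(F1)** A subgroup of $\mathrm{PGL}_2(p)$ of order prime to $p$ is cyclic, dihedral, or isomorphic to $A_4$, $S_4$ or $A_5$ (Dickson; see [15, Proposition 16]).

**(F2)** If the center of a group has index $m$, then the order of its derived subgroup is bounded in terms of $m$ (Schur; see [16]).

**(F3)** With 27 exceptions, a nonabelian finite simple group $T$ is alternating or belongs to one of 16 families of Lie type. Within its family, $T$ is specified by an untwisted rank $\rho$ and a prime power $q=p^f$. Put $h=f\rho$, so that at most $16h$ groups share a pair $(p,h)$. The order formulas [17] show that:

- $p^h$ divides $|T|$, and so does $p^3$ unless $T=\mathrm{PSL}_2(q)$;
- $p^j-1$ divides $d|T|$ for some positive integers $j\ge h/2$ and $d\le h+1$.

The first lemma locates the primes that divide a group order only once or twice.

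**Lemma 1.** *Let $G$ be a finite group, and suppose that $p$ divides the order of no nonabelian composition factor of $G$.*

*i) If $p\,\|\,|G|$, there is a normal subgroup $C$ such that $G/C$ is cyclic of order dividing $p-1$ and $p\nmid|C'|$.*

*ii) If $p^2\,\|\,|G|$, then $p\nmid|M'|$ for a normal subgroup $M$ of one of two forms: $M=K'$ with $|G:K|\le2$, or $M=[G,K]$ with $K$ the kernel of a homomorphism $G\to S_5$.*

*Proof.* Fix a chief series of $G$. Its factors of order divisible by $p$ are elementary abelian. Let $C$ be the intersection of their centralizers. Intersecting the series with $C$ gives a normal series of $C$ in which each factor has order prime to $p$ or is a central $p$-group.

Such a group has a normal $p$-complement, by induction on the length of the series. Indeed, let $Z$ be the bottom term, and let $R/Z$ be the normal $p$-complement of $C/Z$. If $p\nmid|Z|$, take $R$. Otherwise $R=Z\times R_0$ by Schur–Zassenhaus, and we take the characteristic subgroup $R_0$ of $R$. The quotient of $C$ by its normal $p$-complement has order at most $p^2$, so it is abelian. Hence $p\nmid|C'|$.

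In case i), $G/C$ embeds in $\mathbb F_p^\times$, and we are done. In case ii), it suffices to find $M\le C$. If there are two chief factors of order $p$, then $G/C$ is abelian and we take $M=G'$. Otherwise there is one factor of order $p^2$. It centralizes itself, so $G/C$ is a subgroup of $\mathrm{GL}_2(p)$ of order prime to $p$. Apply (F1) to its projective image.

If this image is cyclic or dihedral, let $K\le G$ be the preimage of a cyclic subgroup of index at most two. Then $K/C$ is cyclic modulo scalars, hence abelian, and $K'\le C$. In the other cases the image embeds in $S_5$. The kernel $K$ of $G\to\mathrm{PGL}_2(p)$ acts by scalars, so $[G,K]\le C$. ∎

The second lemma shows that the orders of simple groups stay sparse after their small prime factors are removed.

**Lemma 2.** *Fix $\sigma\in(1/3,1)$. For large $z$,*

$$\sum_T\big(|T|^\flat\big)^{-\sigma}\le\exp\big(O(z^{2/3})\big),$$

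*where $T$ runs over the nonabelian finite simple groups.*

*Proof.* The exceptions in (F3) contribute $O(1)$. For $m\ge z^2$, the prime number theorem gives $|A_m|^\flat\ge\prod_{z<p\le m}p\ge2^m$. Thus the alternating groups contribute $O(z^2)$.

Consider groups of Lie type with $p>z$. Those other than $\mathrm{PSL}_2(q)$ contribute at most $\sum_p\sum_h16h\,p^{-\sigma\max(h,3)}=O(1)$. For $T=\mathrm{PSL}_2(q)$ we have $|T|^\flat=q\,(q-1)^\flat(q+1)^\flat$. By the inequality $2\alpha\gamma\le\alpha^2+\gamma^2$ and the substitution $m=q\pm1$, these groups contribute at most

$$2^\sigma\sum_{m\ge1}m^{-\sigma}(m^\flat)^{-2\sigma}\le2^\sigma\Big(\sum_{m\ge1}m^{-3\sigma}\Big)\prod_{p\le z}(1-p^{-\sigma})^{-1}\le\exp\big(O(z^{2/3})\big).$$

Now let $p\le z$, and take $j,d$ from (F3). Let $t\ne p$ be a prime, with valuation $\nu_t$. Lifting the exponent gives $\nu_t(p^j-1)\le\nu_t(p^{t-1}-1)+\nu_t(j)$ for odd $t$, and $\nu_2(p^j-1)\le\nu_2(p^2-1)+\nu_2(j)$ for $t=2$. So the primes $t\le z$ contribute a factor of at most $jp^{z^2}$ to $p^j-1$. If $h\ge8z^2$, then $j\ge4z^2$, and

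$$|T|^\flat\ge\frac{p^j-1}{(2j+1)\,j\,p^{z^2}}\ge2^{j/2}\ge2^{h/4}.$$

These groups contribute $O(z)$. There are $O(z^5)$ groups with $p\le z$ and $h<8z^2$, each contributing at most one. ∎

## 3 Fast Cluster Assignment

Fix positive integers $a_1\le\dots\le a_k$ with greatest common divisor one, and a target rate $\lambda_0>0$. Implied constants may depend on these data. Put $a=\sum_ia_i$.

**Definition 2.** For $r\ge2$, a graph *of scale $r$* is a graph of type OS$(a_1r,\dots,a_kr)$. Its *cost* is $\beta=|\mathbb E|/(a_1r)$. It is *fast* if $\lambda(\mathcal G)\ge\lambda_0$.

Such a graph has $n=ar$ nodes, so its cost is a fixed multiple of its average degree.

**Problem 1.** Given a budget $b$, estimate the number $F(x,b)$ of scales $r\le x$ that admit a fast graph of cost at most $b$.

**Remark 1.** Algorithm 1 of [4] has bounded cost. It numbers the nodes of each cluster cyclically and places a cycle on a smallest cluster. Its edges between clusters join nodes whose numbers are congruent modulo $r$. Giving the value $e^{2\pi ij/r}$ to every node numbered $j$, we get $\lambda\le4\pi^2/r^2$ from (2).

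### 3.1 Sparsity Bounds on Fast OS-type Graphs

Throughout this subsection, $\mathcal G$ has scale $r$, cost $\beta$ and algebraic connectivity $\lambda$. The arguments remain valid if opposite edges are allowed.

Let $d_i^+$ and $d_i$ be the common out-degree and total degree in $V_i$. Counting edges gives

$$1\le\sum_id_i^+\le\beta,\qquad\sum_id_i\le2\beta,\qquad\lambda\le\frac{2|\mathbb E|}{n-1}\le4\beta,\tag{3}$$

where the bound on $\lambda$ comes from the trace of the Laplacian.

**Lemma 3.** *There is a subgroup $G\le\mathrm{Aut}(\mathcal G)$ that is transitive on each $V_i$ and is generated by at most $2\beta$ elements. No prime $p>2\beta$ divides the order of a vertex stabilizer. In particular, $|G|^\flat=r^\flat$ whenever $z\ge\max(2\beta,a_k)$.*

*Proof.* Choose $v_i\in V_i$ for each $i$. For each neighbor $w$ of each $v_i$, say $w\in V_j$, choose an automorphism sending $v_j$ to $w$. By (3), we choose at most $2\beta$ automorphisms. Let $G$ be the group they generate. The set $\bigcup_iGv_i$ is closed under taking neighbors, so it equals $\mathbb V$.

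If an automorphism of prime order $p>2\beta$ fixed a node, it would fix all of its fewer than $p$ neighbors, and hence every node. This proves the second claim. The last claim follows from $|G|=a_1r|G_{v_1}|$. ∎

Fix this group $G$. For $H\le G$, let $\tau(H)$ be the largest number of $H$-orbits inside one cluster, so that $\tau(G)=1$. Define

$$Q=2(2\beta)^k\,(81\beta/\lambda)^{\beta/2}.\tag{4}$$

The next lemma adapts the Lubotzky–Weiss obstruction to automorphism groups with several orbits and arbitrary stabilizers. The pigeonhole argument in part i) follows [7, 8].

**Lemma 4.** *Let $H\le G$.*

*i) Suppose $H$ has $m$ orbits on edges, and $\phi:H\to A$ is a homomorphism onto an abelian group that is trivial on every vertex stabilizer. Then $|A|\le(81\beta/\lambda)^{m/2}$.*

*ii) We have $\tau(H')\le Q^{\tau(H)}$.*

*iii) If $H$ is normal in $G$, every divisor of $r$ that is coprime to $|H'|$ is at most $Q^{\tau(H)}$.*

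*Proof.* i) Choose a representative $v_0$ of each $H$-orbit of nodes, and set $\theta(gv_0)=\phi(g)$. This is well defined, and $\theta(gv)=\phi(g)\theta(v)$ for all $g\in H$ and $v\in\mathbb V$. For an edge $u\to v$, the element $\theta(v)\theta(u)^{-1}$ therefore depends only on the orbit of the edge. Call these elements $\alpha_1,\dots,\alpha_m$.

Cut the unit circle into $q=\lfloor2\pi\sqrt{\beta/\lambda}\rfloor+1$ equal arcs. By (3), $q\le9\sqrt{\beta/\lambda}$. Suppose $|A|>q^m$. Then two distinct characters of $A$ send each $\alpha_j$ to the same arc. Their ratio $\chi\neq1$ satisfies $|1-\chi(\alpha_j)|\le2\pi/q$ for every $j$.

The function $f=\chi\circ\theta$ has modulus one. Its sum is zero, because $f(gv)=\chi(\phi(g))f(v)$ and $\chi\circ\phi\ne1$. Now (2) gives $\lambda n\le\beta n(2\pi/q)^2<\lambda n$, a contradiction.

ii) Write $\tau=\tau(H)$. The group $H$ has at most $k\tau$ orbits on nodes, and at most $\tau\sum_id_i^+\le\tau\beta$ orbits on edges. Let $A=H/H'$, and let $A_v$ be the image of $H_v$ in $A$. It depends only on the $H$-orbit of $v$. Let $B$ be generated by all the $A_v$. Part i) gives $|A:B|\le(81\beta/\lambda)^{\tau\beta/2}$.

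For neighbors $u,w$ we have $|A_u:A_u\cap A_w|\le|H_u:H_u\cap H_w|\le2\beta$. Fix $v$, and list the $H$-orbits of nodes, starting with $Hv$, so that each later orbit is adjacent to an earlier one. Adjoin their groups $A_u$ one at a time. Each step multiplies the order of the generated group by at most $2\beta$, so $|B:A_v|\le(2\beta)^{k\tau}$.

The orbit $Hv$ splits into $|A:A_v|$ orbits of $H'$. Therefore

$$\tau(H')\le\tau\,(2\beta)^{k\tau}(81\beta/\lambda)^{\tau\beta/2}\le Q^\tau.$$

iii) As $H'$ is normal in $G$, its orbits in $V_1$ have a common size, which divides $|H'|$. A divisor of $r$ coprime to $|H'|$ thus divides the number of these orbits. Apply ii). ∎

We can now prove the main lower bound. The idea is that a small budget forces almost all of the factorization of $r$ to come from simple groups or from high powers of primes.

**Theorem 1.** *As $x\to\infty$,*

$$F\big(x,\ell(\log x)\big)\le x^{1/3+o(1)}\qquad\text{and}\qquad F\big(x,2\ell(\log x)\big)\le x^{1/2+o(1)}.$$

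*Proof.* Put $h=\ell(\log x)$ and $z=\log\log x$. Let $c\in\{1,2\}$, and consider a fast graph of scale $r\le x$ and cost $\beta\le ch$. For large $x$, Lemma 3 gives $|G|^\flat=r^\flat$. We factor $r$, bound two of its factors, and then count.

*The factorization.* Let $s$ be the product of $|T|^\flat$ over the nonabelian composition factors $T$ of $G$, with multiplicity. Then $s\mid r^\flat$, and we can write

$$r=r_0\cdot s\cdot w\cdot u_1u_2^2u_3.$$

Here $r_0=r/r^\flat$, and $w$ is the largest divisor of $r^\flat/s$ composed of primes dividing $s$. The factors $u_1$, $u_2^2$ and $u_3$ collect the remaining prime powers with exponent one, two, and at least three. Lemma 1 i) applies to every prime dividing $u_1$, and Lemma 1 ii) to every prime dividing $u_2$.

*The factors $u_1$ and $u_2$.* By (4), $\log Q\le\frac c2h\log h+O(h)$. Moreover,

$$h\log h=\log\log x-h\log\log\log\log x.$$

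Hence, for every constant $D$ and uniformly over the graphs considered,

$$e^{Dh}\,Q^{2/c}\log Q=o(\log x).\tag{5}$$

For $p\mid u_1$, the subgroup $C$ of Lemma 1 contains $G'$, so $p\nmid|G''|$. Lemma 4 gives $\tau(G')\le Q$, and then $u_1\le Q^Q$. By (5), $u_1=x^{o(1)}$ for both values of $c$.

Now let $c=1$. Since $G$ has at most $2h$ generators, Lemma 1 ii) lists at most $2\cdot120^{2h}$ subgroups $M$. If $M=K'$ with $|G:K|\le2$, then $\tau(K)\le2$, so $\tau(M)\le Q^2$. If $M=[G,K]$, then the center of $G/M$ contains $K/M$ and so has index at most 120. By (F2), $|G':M|=O(1)$, so $\tau(M)=O(Q)$.

Every prime dividing $u_2$ is coprime to one of the orders $|M'|$. Applying Lemma 4 iii) to each $M$ and multiplying, we get

$$\log u_2^2\le\sum_M\tau(M)\log Q=O\big(120^{2h}Q^2\log Q\big)=o(\log x).$$

Thus $u_2=x^{o(1)}$ when $c=1$.

*The count.* If $c=1$, put $u=u_3$ and fix $\sigma\in(1/3,1)$. If $c=2$, put $u=u_2^2u_3$ and fix $\sigma\in(1/2,1)$. The integer $u$ is cubefull in the first case and squarefull in the second. Hence the sum of $u^{-\sigma}$ over its possible values is $O(1)$. By Lemma 2, the sum over the possible values of $s$ satisfies

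$$\sum_ss^{-\sigma}\le\prod_{T:\,|T|^\flat>1}\Big(1-\big(|T|^\flat\big)^{-\sigma}\Big)^{-1}\le\exp\exp\big(O(z^{2/3})\big)=x^{o(1)}.$$

So the number of pairs $(s,u)$ with $su\le x$ is at most $\sum_{s,u}(x/su)^\sigma\le x^{\sigma+o(1)}$.

Given $s$ and any $\varepsilon>0$, the number of choices for $w$ is at most $x^\varepsilon\prod_{p\mid s}(1-p^{-\varepsilon})^{-1}=O_\varepsilon(x^{2\varepsilon})$. The number of choices for $r_0$ is at most $(1+2\log x)^z=x^{o(1)}$. There are $x^{o(1)}$ choices for $u_1$, and also for $u_2$ when $c=1$. Thus $F(x,ch)\le x^{\sigma+o(1)}$ for every admissible $\sigma$, which proves the theorem. ∎

For typical scales, the required cost is much larger. As in density results such as [14], we exploit a single large prime factor of $r$.

**Theorem 2.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. For large $x$, and for all but at most $\varepsilon x$ scales $r\le x$, every graph of scale $r$ satisfies*

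$$\lambda\le324\cdot5^k\,\beta\,x^{-\eta/\beta}.\tag{6}$$

*Consequently, $F(x,b)=o(x)$ whenever $b=o(\ell(x))$.*

*Proof.* Put $z=\log x$. We choose constants $\delta\in(0,1/2)$ and $B\ge1$, and discard four sets of integers $r\le x$.

First, discard those with no prime factor above $x^\delta$. By Dickman's theorem [18], they number at most $\varepsilon x/3$ if $\delta$ is small and $x$ is large. Second, discard the $o(x)$ integers divisible by $p^2$ for some $p>x^\delta$. Third, discard those divisible by some $|T|^\flat>x^\delta$ with $T$ nonabelian simple. By Lemma 2 with $\sigma=1/2$, they number at most $x^{1-\delta/2}\exp(O(z^{2/3}))=o(x)$.

Fourth, discard those with a prime factor $p>x^\delta$ such that $d=\gcd(p-1,r)>B$. Then $pd\mid r$, so they number at most

$$x\sum_{d>B}\frac1d\sum_{\substack{x^\delta<p\le x\\ p\equiv1\ (\mathrm{mod}\ d)}}\frac1p.$$

By the Brun–Titchmarsh inequality [18], at most $2Y/(\varphi(d)\log(Y/d))$ primes up to $Y>d$ are congruent to $1$ modulo $d$. So the inner sum is $O(1/(\delta\varphi(d)))$ for $d\le x^{\delta/2}$. For larger $d$ it is at most $(1+\log x)/d$. Since $\sum_d1/(d\varphi(d))$ converges, a large $B$ makes the total at most $\varepsilon x/3+o(x)$.

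Let $r$ be a remaining scale, and let $p>x^\delta$ divide it. Set $\eta=2\delta/(a_kB)\le1$. If $2\beta>\log x$, then $x^{-\eta/\beta}\ge e^{-2}$, and (6) follows from (3).

Otherwise $|G|^\flat=r^\flat$. Thus $p\,\|\,|G|$, and by the third exclusion $p$ divides the order of no nonabelian composition factor. Take $C$ from Lemma 1 i). The number of $C$-orbits in $V_i$ divides both $|G:C|$ and $a_ir$. As $|G:C|$ divides $p-1$, we get $\tau(C)\le a_kB$. Lemma 4 iii) now gives $x^\delta<p\le Q^{a_kB}$, that is, $Q\ge x^{\eta/2}$. Solving (4) for $\lambda$, and using $(2(2\beta)^k)^{2/\beta}\le4\cdot5^k$ for $\beta\ge1$, we obtain (6).

Finally, if $\beta\le b=o(\ell(x))$, the right-hand side of (6) tends to zero. Hence $F(x,b)\le\varepsilon x$ for large $x$. ∎

**Proposition 1.** *If $r>2\beta$ is prime, then $r\le(81\beta/\lambda)^{|\mathbb E|/(2r)}$. Hence a fast graph of prime scale $r$ has at least $(2-o(1))\,r\,\ell(r)$ edges.*

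*Proof.* By Lemma 3, a subgroup of $G$ of order $r$ acts freely on nodes, and hence on edges. It has $|\mathbb E|/r$ edge orbits, so Lemma 4 i) gives the inequality. For the second claim we may assume $|\mathbb E|\le r\log r$. Then $\beta\le\log r$, and we take logarithms. ∎

### 3.2 Construction of Fast OS-type Graphs

We now show that the exponents and thresholds above are attained. For a list $S$ of elements of a finite group $G$, put

$$\mathcal D_S(f)=\sum_{s\in S}\sum_{g\in G}|f(gs)-f(g)|^2.$$

Let $\lambda(G,S)$ be the minimum of $\mathcal D_S(f)/\|f\|^2$ over nonzero $f$ with sum zero. If $G$ is abelian, it is the minimum of $\sum_{s\in S}|1-\chi(s)|^2$ over nontrivial characters $\chi$. We call $S$ *oriented* if its entries are distinct and $S\cap S^{-1}=\emptyset$.

---

**Algorithm 1** Building fast OS-type graphs

**Input:** A group $G$ of order $r$, an integer $1\le L\le r$, and an oriented set $S$ with $\lambda(G,S)>0$.
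**Output:** A graph of scale $r$.

1. Choose any $R\subseteq G$ with $|R|=L$.
2. For each $i$, let $V_i$ consist of $a_i$ disjoint copies of $G$, called *sheets*.
3. Inside each sheet of $V_1$, add the edges $g\to gs$ for $g\in G$ and $s\in S$.
4. For $i<k$, from each sheet of $V_i$ to each sheet of $V_{i+1}$, add the edges $g\to gh$ for $g\in G$ and $h\in R$.

---

As in [4], the clusters lie along a path, and only a smallest cluster has internal edges.

**Proposition 2.** *Algorithm 1 outputs a graph of scale $r$ and cost at most $|S|+a^2L$, with*

$$\lambda(\mathcal G)\ge\frac{\min\{L,\lambda(G,S)\}}{a(k+1)^2}.$$

*On this graph, system (1) converges to a state whose clusters are exactly $V_1,\dots,V_k$, with consecutive values one unit apart.*

*Proof.* The graph is oriented, and the cost bound follows by counting edges. Put $L_0=\min\{L,\lambda(G,S)\}$. Given $f$ with sum zero, let $D=\sum_{u\to v}|f(u)-f(v)|^2$. Let $\gamma$ be the mean of $f$ on a fixed sheet $W_0\subseteq V_1$. Then $\|f-\gamma\|_{W_0}\le\sqrt{D/L_0}$.

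Two sheets $W,W'$ in consecutive clusters are joined by $L$ disjoint perfect matchings, and one of them contributes at most $D/L$ to $D$. Hence $\|f-\gamma\|_{W'}\le\|f-\gamma\|_W+\sqrt{D/L_0}$. Every sheet is reached from $W_0$ in at most $k$ such steps. (If $k=1$, there is only one sheet.) Therefore

$$\|f\|^2\le\|f-\gamma\|^2\le a(k+1)^2D/L_0.$$

This proves connectivity and the bound on $\lambda(\mathcal G)$.

Left multiplication by $G$ and permutations of the sheets within a cluster are automorphisms. Together they are transitive on each $V_i$. Conversely, $V_1$ is the set of nodes on directed cycles, and $V_i$ is the set of nodes at distance $i-1$ from $V_1$. So the orbits are exactly the $V_i$.

Finally, let $\mathbf y$ equal $-i$ on $V_i$. The controllers on the edges of step 4 output zero. Those on the edges of step 3 output $-1$, and these outputs cancel at each node, since as many of these edges enter it as leave it. So $\mathbf y$ is a steady state of (1). ∎

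It remains to find groups of many different orders that have small oriented sets $S$ with $\lambda(G,S)$ above a large constant. We start with cyclic groups, using random generators as in [10].

**Lemma 5.** *Fix $\varepsilon,L>0$. If $m$ is large and $b$ is an integer with $(2+\varepsilon)\ell(m)\le b\le\log m$, then $\mathbb Z_m$ has an oriented set $S$ of size $b$ with $\lambda(\mathbb Z_m,S)\ge L$.*

*Proof.* Choose $s_1,\dots,s_b$ independently and uniformly. The list is oriented with probability $1-O(b^2/m)$. Put $\delta=(\log b)/\sqrt b$, and fix a nontrivial character $\chi$ of order $q$. Call $j$ *near* if $\chi(s_j)=e^{2\pi i\theta}$ with $|\theta|<\delta$. The probability $P$ of this event is at most $1/2$ if $q\le1/\delta$, and at most $3\delta$ otherwise.

If at least $b/\log b$ indices are not near, then $\sum_j|1-\chi(s_j)|^2\ge16\delta^2b/\log b=16\log b\ge L$. The opposite event has probability at most $2^{o(b)}P^{\,b-b/\log b}$. At most $\delta^{-2}\le b$ characters have order at most $1/\delta$. So the probability that some character fails is at most

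$$b\,2^{-(1-o(1))b}+m\,b^{-(1/2-o(1))b}.$$

This tends to zero, because $\frac12b\log b\ge(1+\varepsilon/2-o(1))\log m$. ∎

The next lemma is a version of the semidirect product principle of Alon, Lubotzky and Wigderson [11], in the unnormalized form that we need.

**Lemma 6.** *Let $A$ be an abelian normal subgroup of $G$, and let $S\subseteq G$ and $U\subseteq A$ be disjoint. Suppose that the image list $\bar S$ satisfies $\lambda(G/A,\bar S)\ge L$. Suppose also that for every nontrivial character $\chi$ of $A$, a fraction at least $\kappa\in(0,1]$ of the elements $g\in G$ satisfy*

$$\sum_{u\in U}|1-\chi(gug^{-1})|^2\ge L.\tag{7}$$

*Then $\lambda(G,S\cup U)\ge\kappa L/3$.*

*Proof.* Left and right translations commute. We may therefore assume that $f(\alpha g)=\chi(\alpha)f(g)$ for all $\alpha\in A$, where $\chi$ is a character of $A$. If $\chi=1$, then $f$ is a function on $G/A$, and the first hypothesis suffices.

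Otherwise, let $X$ be the set of $g$ satisfying (7). The modulus $|f|$ is a function on $G/A$. Write $|f|=f_0+f_1$, where $f_0$ is constant and $f_1$ has sum zero. Then $\mathcal D_S(f)\ge\mathcal D_S(|f|)\ge L\|f_1\|^2$. Since $f(gu)=\chi(gug^{-1})f(g)$, we also have $\mathcal D_U(f)\ge L\|f\mathbf 1_X\|^2$. Hence

$$\kappa\|f_0\|^2\le\|f_0\mathbf 1_X\|^2\le2\|f\mathbf 1_X\|^2+2\|f_1\|^2\le\frac2L\mathcal D_{S\cup U}(f).$$

It follows that $\|f\|^2=\|f_0\|^2+\|f_1\|^2\le3\mathcal D_{S\cup U}(f)/(\kappa L)$. ∎

For many primes $p$, condition (7) can be met in $\mathbb F_p$ with a set $U$ of bounded size and an acting group of order only about $\log p$.

**Lemma 7.** *Fix $L>0$ and an integer $w\ge\max(4L,1024)$. Let $Y$ be large, and let $t$ be an integer with $\frac1{16}\log Y\le t\le\frac14\log Y$ and $\varphi(t)\ge t/2$. There are $\Omega(Y/\log^2Y)$ primes $p\in(Y/2,Y]$ with $p\equiv1\pmod t$ for which $\mathbb F_p$ has an oriented set $U$ of size $w$ with the following property. For every $\xi\in\mathbb F_p^\times$, at least $t/32$ of the $t$-th roots of unity $\omega\in\mathbb F_p$ satisfy*

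$$\sum_{u\in U}|1-e^{2\pi i\xi\omega u/p}|^2\ge L.$$

*Proof.* By the Siegel–Walfisz theorem [18], the interval contains $(1+o(1))Y/(2\varphi(t)\log Y)$ primes $p\equiv1\pmod t$. Put $m=\varphi(t)$.

Let $P$ be a nonzero polynomial of degree less than $m$ with coefficients in $\{0,\pm1\}$. Its resultant with the $t$-th cyclotomic polynomial is a nonzero integer of absolute value at most $t^t$, so it has at most $t^2$ prime factors. Discard all primes dividing one of these resultants. There are at most $3^tt^2\le\sqrt Y$ of them.

Take a remaining prime $p$ and an element $\omega_0\in\mathbb F_p^\times$ of order $t$. No nontrivial combination of $1,\omega_0,\dots,\omega_0^{m-1}$ with coefficients in $\{0,\pm1\}$ vanishes. Put $c_j(u)=\cos(2\pi\omega_0^ju/p)$ for $0\le j<m$. For uniform $u\in\mathbb F_p$, every nonempty product of distinct $c_j(u)$ then has mean zero. Using $e^{c/2}\le\cosh\frac12+c\sinh\frac12$ for $|c|\le1$, we get

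$$\Pr\Big[\sum_{j<m}c_j(u)\ge\frac m2\Big]\le e^{-m/4}\big(\cosh\tfrac12\big)^m\le e^{-m/8}.$$

Call $u$ *bad* if this event occurs.

Choose the $w$ entries of $U$ independently and uniformly. For fixed $\xi\ne0$, the probability that at least half of the $\xi u$ are bad is at most $2^we^{-mw/16}\le2^wY^{-2}$. So with probability $1-o(1)$ this happens for no $\xi$, and $U$ is oriented.

For such a $U$ and any $\xi\neq0$, the $m$ numbers $\sum_{u\in U}(2-2c_j(\xi u))$ have average at least $w/2$, and each is at most $4w$. Hence at least $m/16\ge t/32$ of them are at least $w/4\ge L$. ∎

**Theorem 3.** *There is a constant $b_0$ such that the following hold for every fixed $\varepsilon>0$.*

*i) $F(x,b_0)\ge x^{1/3-o(1)}$.*

*ii) $F\big(x,(1+\varepsilon)\ell(\log x)\big)\ge x^{1/2-o(1)}$.*

*iii) $F\big(x,(2+\varepsilon)\ell(\log x)\big)\ge x^{1-o(1)}$.*

*iv) Every large $r$ admits a fast graph of scale $r$ and cost at most $(2+\varepsilon)\ell(r)$.*

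*Proof.* Let $L$ be a large fixed integer. In each case we find groups $G$ with oriented sets $S$ such that $\lambda(G,S)$ is at least an absolute constant times $L$. Proposition 2 then gives fast graphs of scale $|G|$ and cost $|S|+O(1)$. Part iv) follows at once from Lemma 5, applied with $\varepsilon/2$. We prove the others in order of difficulty.

i) By Selberg's theorem [19, Section 4.4], there is $c_1>0$ such that the pair $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right),\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ gives $\lambda\ge c_1$ in $\mathrm{SL}_2(p)$ for all $p$. Conjugating by $\mathrm{diag}(j,1)$ shows the same for the pair $\left(\begin{smallmatrix}1&j\\0&1\end{smallmatrix}\right),\left(\begin{smallmatrix}1&0\\1/j&1\end{smallmatrix}\right)$. Let $S$ be the union of these pairs for $1\le j\le\lceil L/c_1\rceil$. For large $p$, it is oriented and $\lambda(\mathrm{SL}_2(p),S)\ge L$. There are $x^{1/3-o(1)}$ orders $p^3-p\le x$.

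iii) Put $Y=x/\log x$, and choose a prime $t\in[\frac18\log Y,\frac14\log Y]$. For each pair $(p,U)$ from Lemma 7, let $G=\mathbb F_p\rtimes\mathbb Z_t$, where $\mathbb Z_t$ acts as the $t$-th roots of unity. Lemma 5 gives an oriented set $S_0\subseteq\mathbb Z_t$ of size $\lceil(2+\varepsilon/2)\ell(t)\rceil$ with $\lambda(\mathbb Z_t,S_0)\ge L$.

The set $S=S_0\cup U$ is oriented, and Lemma 6 with $\kappa=1/32$ gives $\lambda(G,S)\ge L/96$. Since $\ell(t)\sim\ell(\log x)$, the cost is within the budget. We obtain $\Omega(x/\log^3x)$ orders $tp\le x$.

ii) Here we use two cyclic groups of order about $\sqrt{\log x}$ and let them share their generators, which halves the cost. Put $Y=\sqrt{x/\log x}$. Choose primes $t_1<t_2$ in $[\frac14\sqrt{\log Y},\frac12\sqrt{\log Y}]$, and put $t=t_1t_2$. Let

$$K=\mathbb Z_{t_1}\times\mathbb Z_{t_2},\qquad H=K\rtimes\langle\iota\rangle,$$

where the involution $\iota$ acts by $(\alpha,\gamma)\mapsto(\alpha,-\gamma)$. Apply Lemma 5 to both factors with the same value

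$$b=\lceil(2+\varepsilon)\ell(t_2)\rceil=(1+\varepsilon/2+o(1))\,\ell(\log x).$$

This gives lists $(s_j)$ in $\mathbb Z_{t_1}$ and $(s_j')$ in $\mathbb Z_{t_2}$. Define

$$S_1=\{(s_j,s_j'):1\le j\le b\},\qquad S_2=\{(j,0)\iota:1\le j\le L\}.$$

Their union is oriented, since $t_1>2L$. The image of $S_2$ in $H/K$ gives $\lambda=4L$.

Let $(\psi,\psi')$ be a nontrivial character of $K$. Its values on $S_1$ are $z_j=\psi(s_j)\psi'(s'_j)$, and its values on $\iota S_1\iota$ are $\tilde z_j=\psi(s_j)\overline{\psi'(s'_j)}$. Thus $z_j\tilde z_j=\psi(s_j)^2$ and $z_j/\tilde z_j=\psi'(s_j')^2$. As $t$ is odd, one of $\psi^2$ and $\psi'^2$ is nontrivial. The triangle inequality gives

$$L\le2\sum_j|1-z_j|^2+2\sum_j|1-\tilde z_j|^2.$$

So one of the two sums is at least $L/4$. Lemma 6, with $L/4$ in place of $L$ and $\kappa=1/2$, gives $\lambda(H,S_1\cup S_2)\ge L/24$.

Now take $(p,U)$ from Lemma 7, and elements $\omega_1,\omega_2\in\mathbb F_p^\times$ of orders $t_1,t_2$. Let $(\alpha,\gamma)\in K$ act on $\mathbb F_p^2$ by $\mathrm{diag}(\omega_1^\alpha\omega_2^\gamma,\ \omega_1^\alpha\omega_2^{-\gamma})$, and let $\iota$ swap the coordinates. Put

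$$G=\mathbb F_p^2\rtimes H,\qquad S=S_1\cup S_2\cup(U\times\{0\}).$$

The set $S$ is oriented and has $b+O(1)$ elements. The $2t$ elements of $H$ send $(u,0)$ to $(\omega u,0)$ and $(0,\omega u)$, where $\omega$ runs over the $t$-th roots of unity. A nontrivial character of $\mathbb F_p^2$ is nontrivial on one of the two axes, so (7) holds for a fraction at least $1/64$ of $G$. A second application of Lemma 6 gives $\lambda(G,S)\ge L/(24\cdot192)$. We obtain $x^{1/2-o(1)}$ orders $2tp^2\le x$. ∎

Theorems 1 and 3 determine the counting exponent for every $c>0$, including the two critical values.

**Corollary 1.** *For fixed $c>0$,*

$$\lim_{x\to\infty}\frac{\log F\big(x,\,c\,\ell(\log x)\big)}{\log x}=\begin{cases}1/3,&0<c\le1,\\ 1/2,&1<c\le2,\\ 1,&c>2.\end{cases}$$

*Proof.* Combine the two theorems, noting that $F(x,b)\le x$ is nondecreasing in $b$. ∎

**Remark 2.** By Theorem 2, the order of the budget in Theorem 3 iv) cannot be reduced, even to serve only a positive proportion of the scales. When $a_1=1$, which includes equal clusters, Proposition 1 shows that its constant 2 is optimal as well.

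When the degrees are bounded, the proportions need not be fixed in advance.

**Corollary 2.** *Fix $k$, $d$ and $\lambda_0>0$. Consider connected graphs, oriented or undirected, with at most $x$ nodes, exactly $k$ orbits, maximum degree at most $d$, and algebraic connectivity at least $\lambda_0$. They realize at most $x^{1/3+o(1)}$ lists of orbit sizes.*

*In particular, at most $x^{1/3+o(1)}$ integers up to $x$ are orders of undirected vertex-transitive graphs of degree at most $d$ with $\lambda\ge\lambda_0$. For $d\ge4$ and small enough $\lambda_0$, this exponent is attained.*

*Proof.* Replace each undirected edge by two opposite edges. This preserves the automorphism group and doubles $\lambda$, and Subsection 3.1 allows opposite edges. If $V_i$ and $V_j$ are adjacent, counting the edges between them shows that $|V_i|/|V_j|$ is a ratio of two positive integers at most $2d$. By connectivity, only finitely many proportions $(a_1,\dots,a_k)$ occur. For each of them the cost is bounded, so Theorem 1 applies. The last claim follows from the 4-regular Cayley graphs of $\mathrm{SL}_2(p)$ given by Selberg's theorem. ∎

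Finally, the restrictions disappear when the clusters need not be orbits.

**Corollary 3.** *For every large $r$, there is an oriented graph with $O(r)$ edges and $\lambda\ge\lambda_0$ on which system (1) converges to exactly $k$ clusters, of sizes $a_1r,\dots,a_kr$.*

*Proof.* By [5], for each even $d\ge4$ and all large $r$, there is a $d$-regular graph on $r$ nodes with algebraic connectivity at least $d-2\sqrt{d-1}-1$. Take $d$ and $L$ to be large constants. Run Algorithm 1 with $G=\mathbb Z_r$, but in step 3 place an Eulerian orientation of this graph on each sheet of $V_1$. The proofs of the rate and the steady state in Proposition 2 use only the algebraic connectivity of a sheet and the equality of its in- and out-degrees. They therefore apply unchanged. ∎

## 4 Numerical Example

Take two clusters of equal size $r$, and run Algorithm 1 with $R$ consisting of the identity. Each Laplacian eigenvalue $\nu$ of the Cayley graph gives a block $\left(\begin{smallmatrix}\nu+1&-1\\-1&1\end{smallmatrix}\right)$ of the full Laplacian. Hence

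$$\lambda(\mathcal G)=\tfrac12\Big(\nu+2-\sqrt{\nu^2+4}\Big),\qquad\nu=\lambda(G,S).$$

For $G=\mathbb Z_{13}$ and $S=\{1\}$, we recover the graph of [4]. It has 26 edges, $\nu=2-2\cos(2\pi/13)$ and $\lambda\approx0.108$. For $S=\{1,3,9\}$, the first cluster carries an oriented Paley graph. There are now $4r=52$ edges, $\nu=(13-\sqrt{13})/2$ and $\lambda\approx0.796$.

This rate cannot be maintained as $r$ grows through the primes. By Proposition 1, every graph of type OS$(r,r)$ with $r>8$ prime and at most $4r$ edges has $\lambda\le324/\sqrt r$. In contrast, for $r=p^3-p$ with $p\ge3$, the two Selberg generators give a rate bounded away from zero with only $3r$ edges.

## 5 Conclusions

For clusters in fixed proportions, the linear edge bounds of [4] can be combined with a fixed convergence rate for at most $x^{1/3+o(1)}$ scales up to $x$. As the edge budget grows, this exponent jumps to $1/2$ and then to $1$, at thresholds that we located with their constants. Serving a positive proportion of the scales requires a budget of order $\log x/\log\log x$, and this order suffices for all large scales. For integrator networks, the extra edges can be avoided by giving up symmetry. We have not treated a growing number of clusters, or proportions that vary with the number of agents when degrees are unbounded.

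## References

[1] M. Sharf and D. Zelazo, Symmetry-induced clustering in multi-agent systems using network optimization and passivity, arXiv:1902.03410.

[2] I. Klickstein and F. Sorrentino, Generating graphs with symmetry, arXiv:1808.05166.

[3] M. T. Schaub et al., Graph partitions and cluster synchronization in networks of oscillators, arXiv:1608.04283.

[4] M. Sharf and D. Zelazo, Cluster assignment in multi-agent systems: Sparsity bounds and fault tolerance, arXiv:2211.01316.

[5] N. Alon, Explicit expanders of every degree and size, *Combinatorica* 41 (2021); arXiv:2003.11673.

[6] A. Lubotzky and B. Weiss, Groups and expanders, *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.* 10 (1993), 95–109.

[7] J. Friedman, R. Murty and J.-P. Tillich, Spectral estimates for abelian Cayley graphs, *J. Combin. Theory Ser. B* 96 (2006), 111–121.

[8] L. Sabatini, Random Schreier graphs and expanders, arXiv:2105.06378.

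[9] L. Sabatini, Groups that produce expander graphs, arXiv:2511.16479.

[10] N. Alon and Y. Roichman, Random Cayley graphs and expanders, *Random Structures Algorithms* 5 (1994), 271–284.

[11] N. Alon, A. Lubotzky and A. Wigderson, Semi-direct product in groups and zig-zag product in graphs: Connections and applications, *Proc. 42nd IEEE FOCS* (2001), 630–637.

[12] R. Meshulam and A. Wigderson, Expanders in group algebras, *Combinatorica* 24 (2004), 659–680.

[13] M. Larsen, How often is $84(g-1)$ achieved?, *Israel J. Math.* 126 (2001), 1–16.

[14] M. Conder, G. Verret and D. Young, Density of quotient orders in groups and applications to locally-transitive graphs, preprint.

[15] J.-P. Serre, Propriétés galoisiennes des points d'ordre fini des courbes elliptiques, *Invent. Math.* 15 (1972), 259–331.

[16] I. M. Isaacs, *Finite Group Theory*, American Mathematical Society, 2008.

[17] J. H. Conway, R. T. Curtis, S. P. Norton, R. A. Parker and R. A. Wilson, *Atlas of Finite Groups*, Oxford University Press, 1985.

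[18] H. L. Montgomery and R. C. Vaughan, *Multiplicative Number Theory I: Classical Theory*, Cambridge University Press, 2007.

[19] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*, Birkhäuser, 1994.
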